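# Finite Automata on a Fixed Number of Neurons, with Bounded Precision and Bounded Delay

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Balcázar, Gavaldà, Siegelmann and Sontag showed that a Turing machine reading one symbol per step can be simulated by a linear saturated recurrent net whose precision is proportional to the space of the machine. The number of neurons grows with the machine; even for finite automata with $m$ states, the best published bound we know is $O(\sqrt m)$. We show that for finite automata this growth can be removed altogether. A single net, with five adjustable weight values in $[0,1]$, simulates every finite automaton with binary input, reading one symbol per step and computing exactly. Its precision and the delay of its output depend on the automaton, but not on the input. The main step is a method for making many lookups in an arbitrary table at an absolute constant cost per bit. With a fixed number of neurons a delay of $\Omega(m)$ is unavoidable; the delay we obtain is much larger.

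## 1 Introduction

One of the oldest quantitative questions about recurrent neural nets asks how many neurons are needed to do the work of a given finite automaton. This paper answers it, up to a constant factor, for analog nets that have bounded precision, must keep pace with their input, and may answer after a bounded delay.

For threshold neurons the answer is a power of the number $m$ of states. Alon, Dewdney and Ott [1] placed it between $\Omega((m\log m)^{1/3})$ and $O(m^{3/4})$. Horne and Hush [8] and Indyk [9] obtained $O(\sqrt m)$, with matching lower bounds under additional restrictions. This bound remains the point of reference in later work [14, 15]. Some of these constructions take a constant number of steps per symbol, which can be absorbed by treating several symbols as one.

With the linear saturated response and rational weights, a fixed number of neurons can simulate a universal Turing machine [13], and so any finite automaton; see also [9]. But a universal machine must search for each transition in a table, and the search takes longer as the table grows. Either the input has to be slowed down, or the unprocessed symbols pile up and the precision becomes linear in the input length.

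Our work starts from the study of sublinear precision by Balcázar, Gavaldà, Siegelmann and Sontag [2]. To avoid this pile-up they simulate one step of a Turing machine in one step of a net. Their Theorem 2 concludes that a machine reading one symbol per step, within space $S(n)$, can be replaced by a net of precision $O(S(n))$. The same construction gives a universal net of 886 neurons. These two conclusions are not obtained together: the net of small precision has a number of neurons proportional to the number of states of the machine.

We show that for constant space they can be obtained together. There is an absolute constant $N_0$ such that every regular language is accepted by a net of $N_0$ neurons within precision $O(1)$ and time $n+O(1)$. More generally, the net reproduces the whole output stream of a finite-state transducer after a delay. The last two constants, and the delay, depend on the automaton. The graph of the net does not, and its weights are bounded by an absolute constant. Thus the construction uses neither arbitrarily steep thresholds nor rounding.

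The proof rests on a mass production theorem. For any function from $k$ bits to $k$ bits, and any large enough $n$, a fixed number of neurons with suitable weights can evaluate the function on $n$ arguments in $Ckn$ steps, where $C$ is absolute. Savings from evaluating a function many times at once go back to Uhlig [16] and Paul [12]. The usual method of sorting the arguments takes about $k$ passes over the data. We can afford only a constant number, and the arithmetic of the net makes this possible.

Several ingredients are borrowed. The composition of transition maps is that of Ladner and Fischer [11]. Multiplication in a linear number of full-length additions is as in Floyd and Knuth [5]. The extraction of digits from two orbits of the tent map is adapted from Vardi, Yehudai and Shamir [17]. Adding fractions to obtain power sums is familiar in computer algebra [3], and the hash functions are those of [4].

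Finally, we record that the delay cannot be dispensed with. This follows from the standard counting argument for the Vapnik-Chervonenkis dimension of recurrent nets [6, 10].

## 2 Preliminaries

### 2.1 Finite Automata

Let $\Sigma=\{0,1\}^2$. The two bits of a letter are its *data bit* and its *validation bit*. A *Mealy machine* is a deterministic finite automaton that reads letters of $\Sigma$ and writes one letter of $\Sigma$ on each transition.

Logarithms are to base 2. A rational is *dyadic* if its denominator is a power of two. Inside proofs, constants hidden by $O(\cdot)$ are absolute, while those hidden by $O_k(\cdot)$ may depend on $k$.

### 2.2 Neural Networks

We use the model of [2]. Let $\sigma(x)=\max\{0,\min\{x,1\}\}$. A net of $N$ neurons has a state $x(t)\in[0,1]^N$, receives a letter $u(t)\in\Sigma$ at each time $t\ge1$, and obeys

$$x(1)=0,\qquad x(t+1)=\sigma(Ax(t)+Bu(t)+c).$$

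The entries of $A$, $B$ and $c$ are its weights. We require $\sigma(c)=0$, so that the net rests until input arrives. Two designated neurons carry the output letter.

A nonempty binary word is presented on the data line, one bit per step, with validation bit 1. It is followed by letters $(0,0)$. A language is *accepted in time* $T(n)$ if, on each word of length $n$, the output differs from $(0,0)$ at exactly one time, no later than $T(n)$. At that time the validation bit must be 1 and the data bit must give the answer. The net works *within precision* $S(n)$ if its weights, and its states on words of length $n$, have binary representations of $O(S(n))$ bits. No rounding takes place.

**Definition 2.1** A net *simulates a Mealy machine $M$ with delay* $\Delta$ if the following holds for every infinite input whose first validation bit is 1. The output is $(0,0)$ up to time $\Delta$, and for every $t\ge1$ the output at time $t+\Delta$ is the $t$-th letter written by $M$. □

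### 2.3 Register Machines

It is easier to describe our nets as programs.

**Definition 2.2** A *register machine* has a finite control, finitely many registers $r_i\in[0,1]$, and finitely many *parameters*. The parameters are numbers in $[0,1]$ that stay constant during a computation. A *form* is an expression $\sigma(c_0+\sum_i c_ir_i)$ in which each coefficient is a fixed dyadic rational or a parameter.

Each control state has a list of forms, its *tests*, which must evaluate to 0 or 1 whenever that state is reached. The state and the outcomes of its tests determine the next state and one form for each register. The values of these forms are assigned to the registers simultaneously, and this counts as one step.

A *streaming* register machine starts with all registers at 0. In each step it also reads four letters, on which the choices above may depend, and writes four letters chosen in the same way. □

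As in [2, 13], a register can hold a binary stack $d_1\cdots d_j$, with $d_1$ on top, through the code

$$r=\sum_{i=1}^{j}(2d_i+1)4^{-i}.$$

The tests $\sigma(4r)$ and $\sigma(4r-2)$ give nonemptiness and the top bit. Pushing $d$ gives $r/4+(2d+1)/4$, and popping $d$ gives $4r-2d-1$. Two stacks make a tape, so we may regard a register machine as a fixed multitape Turing machine with some additional registers. A parameter may be the code of a string, which can then be loaded in one step.

**Lemma 2.3** For every streaming register machine there is a net, each of whose weights is a fixed dyadic rational or a parameter, with the following properties on inputs whose first validation bit is 1.

1. The net outputs $(0,0)$ up to time 5, and at time $t+5$ it outputs the $t$-th letter written by the machine.
2. The state of each neuron is always 0, 1, or the value of a register or of one of the machine's forms in a configuration reached by the machine.

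The proof is in Appendix 6.

## 3 Constant Precision

Our main result is the following.

**Theorem 1** *There is a net with a fixed number $N_0$ of neurons, each of whose weights is a fixed dyadic rational or one of five parameters, with the following property. For every Mealy machine $M$ there are dyadic values of the parameters in $[0,1]$, and an integer $\Delta$, such that:*

1. *the net simulates $M$ with delay $\Delta$;*
2. *the states of its neurons, over all times and all inputs with first validation bit 1, form a finite set of dyadic rationals.*

We prove it in section 4. In terms of language acceptance it gives:

**Theorem 2** *For every regular language $L\subseteq\{0,1\}^+$ there is a constant $c_L$ such that $L$ is accepted in time $n+c_L$ by a net of $N_0$ neurons whose weights and states have at most $c_L$ bits.*

*Proof.* Let $M$ follow an automaton for $L$, writing $(0,0)$, as long as the validation bit is 1. On the first letter with validation bit 0 it writes the answer with validation bit 1. From then on it writes $(0,0)$. Apply theorem 1. ∎

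Deterministic on-line machines that use $o(\log n)$ space accept only regular languages [7]. Hence the first part of Theorem 2 of [2] holds with $N_0$ neurons for every space bound $S(n)=o(\log n)$.

If neurons may form products, as in second-order nets, each parameter can be kept in a neuron with update $x^+=\sigma(x)$. We then obtain one second-order net, with all weights fixed, that simulates every Mealy machine with bounded delay and precision. The machine is selected by the initial states of five neurons.

## 4 Table Lookup

The difficulty in theorem 1 is that the time spent per letter must not depend on the automaton. We collect many table lookups and make them together.

**Theorem 3** *There are a register machine with four parameters and a constant $C$ with the following property. For every $k\ge1$, every $f:\{0,1\}^k\to\{0,1\}^k$, and every $n$ sufficiently large in terms of $k$, there are dyadic values of the parameters for which the machine transforms any list $x_1,\dots,x_n$ of $k$-bit words, given on a stack, into $f(x_1),\dots,f(x_n)$ within $Ckn$ steps.*

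The proof takes up Appendices 7 and 8. Its idea is as follows.

An array $W_0,\dots,W_{R-1}$ can be represented by two registers whose ratio is $\varepsilon\sum_aW_a/(1-a\varepsilon)$, where $\varepsilon$ is a tiny parameter. Adding to any entry costs only as many steps as there are bits in the address and the value. We have no cheap way to read one entry, but the whole array can be read in linear time. So each argument writes its return address into a cell, the cells are scanned along with the table of $f$, and the answers are written to the return addresses.

This fails when many arguments are equal. We therefore group the arguments into long windows and permute each window at random. A permuted window is uniformly distributed over the rearrangements of its contents, so a constant fraction of the windows get a cell to themselves. To remove the randomness we use the array once more, to count how often each long piece of the input occurs. Good permutations can be found from these counts alone.

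*Proof of theorem 1.* Let $M$ have states $0,\dots,m-1$, with $m\ge2$ and initial state 0. Put $\lambda=4m^3$ and $k=3\lambda$. For $v\in\Sigma^\lambda$, let $g_v$ be the map that sends each state to the state reached from it on $v$.

A pair $(q,v)$, with $q$ a state, can be written in $k$ bits. Let $f(q,v)$ consist of the word that $M$ writes on $v$ when started in $q$, together with the table of $g_v$. This also fits in $k$ bits. Extend $f$ arbitrarily to the remaining arguments. A Turing machine can compose two such tables, or apply one to a state, in $O(m^2\log m)=O(\lambda)$ steps.

Fix a large $n$ and take the parameters of theorem 3. One of them codes a string (see Appendix 8), and we append $m$ to that string. Cut the input into *blocks* $v_1\cdots v_n$, with each $v_i\in\Sigma^\lambda$. A streaming machine reads a block in $E=\lambda n/4$ steps, which we call an *epoch*.

A *worker* treats one block in five phases.

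1. It clears its registers and pushes the block on a stack, eight bits per step.
2. It evaluates $f$ on $(0,v_1),\dots,(0,v_n)$ and computes $g=g_{v_n}\circ\dots\circ g_{v_1}$.
3. It reads a state $q_1$ from a stack shared by all workers, and replaces it by $g(q_1)$. The empty stack stands for state 0.
4. It computes $q_{i+1}=g_{v_i}(q_i)$ for $1\le i<n$, and evaluates $f$ on $(q_1,v_1),\dots,(q_n,v_n)$. It deals the bits of the resulting output word cyclically onto eight stacks, with the earliest bits on top.
5. It writes the output word, popping each of the eight stacks once per step.

Phases 1 and 5 take exactly one epoch. Phase 3 takes $O(\lambda)$ steps, so it fits in one epoch for large $n$. By theorem 3, phases 2 and 4 take $O(\lambda n)$ steps, so each fits in $c$ epochs for an absolute constant $c$. A worker that finishes a phase early waits, and its cycle lasts exactly $J=2c+3$ epochs.

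Our streaming machine runs $J$ workers side by side, with a product control. Worker $j$ begins its first cycle in epoch $j$ and then repeats it forever. The control counts the first $J$ epochs, and after that counts epochs modulo $J$. To time them, the fifth parameter codes a word of length $E-2$. This word is loaded in the first step of an epoch and then popped once per step; the step that finds it empty ends the epoch. Apart from the values of the parameters, this machine does not depend on $M$.

Phase 3 for block $i$ takes place in epoch $i+c+1$. The workers therefore use the shared stack one at a time, in the order of their blocks. By induction on $i$, the state $q_1$ read for block $i$ is the state of $M$ at the start of that block. The output of $M$ on block $i$ is thus written in epoch $i+2c+2$. In the first $2c+2$ epochs the machine writes only $(0,0)$. Lemma 2.3 now gives part 1, with

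$$\Delta=(2c+2)\lambda n+5.$$

The registers of a worker are determined by its block, its state $q_1$, and the time within its cycle. There are finitely many possibilities for these, and likewise for the shared stack and the timer. So the machine reaches finitely many configurations. All values are dyadic because all coefficients are, and part 2 follows from lemma 2.3. ∎

## 5 Size and Delay

The delay in theorem 1 has to grow with the automaton, even with real weights and unlimited precision. The argument is that of [6, 10]; we include it to obtain the bound in terms of $m$.

**Theorem 4** *Suppose that every language in $\{0,1\}^+$ with an $m$-state deterministic automaton is accepted in time $n+\Delta$ by a net with real weights and at most $N$ neurons. Then $N^2(\Delta+\log m)=\Omega(m)$.*

*Proof.* We may assume that $m$ is large, that $N,\Delta\le m$, and that all nets have exactly $N$ neurons.

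Every subset of $\{0,1\}^j$ has an automaton with $O(2^j/j)$ states. It remembers the prefix read so far up to length $j-\lfloor\log j\rfloor$. After that it remembers the set of accepted continuations, for which there are $O(2^{j/2})$ possibilities. We can thus choose $j$ with $Q=2^j=\Theta(m\log m)$ so that all $2^Q$ subsets have $m$-state automata.

A net has $W=N^2+3N$ weights, and it answers on each of the $Q$ words by time $T=j+\Delta$. We use Warren's bound [18] in the form given in [6]: if $s\ge W$, then $s$ polynomials of degree at most $d\ge 1$ in $W$ real variables take at most $(8eds/W)^W$ sign patterns in $\{-,0,+\}^s$.

Partition the weight space one time step after another. We maintain that on each part, every neuron state on every one of the $Q$ words is a polynomial in the weights, of degree less than the time. For the next step, split each part according to the signs of $z$ and $z-1$, where $z$ ranges over the $QN$ arguments of $\sigma$. This multiplies the number of parts by at most $(16eTQN)^W$.

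The final part and the choice of output neurons determine which of the $Q$ words are accepted. Hence

$$2^Q\le N^2(16eTQN)^{WT}.$$

This gives $Q=O(WT\log m)$, so $WT=\Omega(m)$. ∎

In particular, delay $O(\log m)$ requires $\Omega(\sqrt{m/\log m})$ neurons, and a fixed number of neurons requires delay $\Omega(m)$. The delay in our construction is triply exponential in $m^3$, and we have not tried to optimize it or $N_0$. We leave open the least possible delay, and whether the number of neurons in Theorem 2 of [2] can be made absolute for space bounds with $\log n\le S(n)=o(n)$.

## 6 Appendix: Register Machines

We first prove lemma 2.3, and then develop the arithmetic used in the other appendices.

### 6.1 Simulation by a Net

Call a *case* a control state together with outcomes for its tests and four input letters. The net has four layers arranged in a cycle, each computed from the one before.

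- Layer 0 has an indicator $s_q$ for each control state and a neuron for each register.
- Layer 1 copies the $s_q$ and evaluates every form of the machine. The constant term $c_0$ of a form is replaced by $c_0\sum_qs_q$.
- Layer 2 copies the values of the forms. For each case $\gamma$, with control state $q$, it computes
$$z_\gamma=\sigma\Big(s_q-\sum_\xi|\xi-\xi_\gamma|\Big).$$
Here $\xi$ ranges over the tests of $q$ and the bits of the last four input letters, and $\xi_\gamma\in\{0,1\}$ is the value that $\gamma$ prescribes. Each summand is $\xi$ or $1-\xi$, so the argument is affine. A delay line supplies the three earlier letters.
- Layer 3 copies the $z_\gamma$. It also computes $y_{\gamma,i}=\sigma(\phi_{\gamma,i}+z_\gamma-1)$, where $\phi_{\gamma,i}$ is the value of the form assigned to register $i$ in case $\gamma$.

Back in layer 0, register $i$ becomes $\sigma(\sum_\gamma y_{\gamma,i})$, and $s_q$ receives the sum of the $z_\gamma$ over the cases leading to $q$.

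If one layer is zero, the next layer is zero one step later, whatever the input. If layer 0 holds a configuration, then two steps later $z_\gamma$ is 1 for the case that applies and 0 for all others. After two more steps, layer 0 holds the next configuration.

To start the cycle, add two neurons with updates $e^+=\sigma(e+u_v)$ and $a^+=\sigma(u_v-e)$, where $u_v$ is the validation bit. The neuron $a$ is 1 at time 2 and 0 at all other times. Feed it to the indicator of the initial control state. For step $j$ of the machine, the four layers are then active at times $4j-1,\dots,4j+2$, and layer 2 sees the letters $u(4j-3),\dots,u(4j)$.

Each output line has a shift register $o_1,\dots,o_4$, with

$$o_i^+=\sigma\Big(o_{i+1}+\sum_\gamma b_{\gamma,i}z_\gamma\Big),\qquad o_5=0.$$

Here $z_\gamma$ is taken from layer 2, and $b_{\gamma,i}$ is the bit for that line of the $i$-th letter written in case $\gamma$. The output neuron $o_1$ shows the letters of step $j$ at times $4j+2,\dots,4j+5$, as required. No bias is positive, and the assertions about weights and states are clear from the construction. ∎

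### 6.2 Arithmetic in Linear Time

Integers on tapes are written in binary, and length bounds such as $b$ below are given in unary.

**Lemma 6.1** A fixed register machine can do each of the following in $O(b)$ steps.

1. Given an integer $0\le a<2^b$ on a tape and a register $r$, compute $ar/2^b$, and also $ar$ if $ar\le1$.
2. Given registers $P\in[1/2,1]$ and $x=P(F+\theta)/2^b$, where $F$ is an integer, $0\le F<2^b$ and $0\le\theta\le1/2$, write $F$ on a tape.
3. Given two $b$-bit integers on tapes, write their product, and also their quotient if it is an integer.

*Proof.* For part 1, start with $y=0$ and set $y:=(y+dr)/2$ for each bit $d$ of $a$, least significant first. This gives $ar/2^b$, and $b$ doublings give $ar$.

For part 2, let $d_1\cdots d_b$ be the bits of $F$, most significant first. Put $\delta=2^{-b-2}$ and $x'=x+\delta$. Both $x$ and $x'$ lie in the closed interval $[PF/2^b,\;P(F+1)/2^b]$. Consider the tent map of $[0,P]$,

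$$T(y)=2y-4\sigma(y-P/2).$$

Its iterate $T^i$ is affine on $[Pj/2^i,\;P(j+1)/2^i]$, with slope $(-1)^j2^i$. For $j=\lfloor F/2^{b-i}\rfloor$ this interval contains $x$ and $x'$, and the parity of $j$ is $d_i$. Therefore

$$e_i:=\sigma(T^ix'-T^ix)+3\sigma(T^ix-T^ix')=(2d_i+1)2^i\delta.$$

Follow both orbits, starting with $y=0$ and setting $y:=y/2+e_i$ for $i=1,\dots,b$. The value of $y$ stays below 1, and at the end

$$y=\sum_{i=1}^b(2d_i+1)4^{i-b-1}.$$

This is the stack code of $d_b\cdots d_1$.

For part 3, compute $aa'/2^{2b}$ by part 1 and read it by part 2 with $P=1$. If $a'$ divides $a$ and has exactly $j$ significant bits, apply part 2 with $P=a'/2^j$ and $x=a/2^{b+j}$. ∎

## 7 Appendix: An Array in Two Registers

Throughout this appendix, $\varepsilon=2^{-\ell}$ is a parameter of the machine.

### 7.1 Writing and Reading

**Lemma 7.1** Let $2\le R\le2^b$. A fixed register machine can maintain an array of nonnegative integers $W_0,\dots,W_{R-1}$, initially zero, under the following operations:

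- add a $b$-bit integer $v$ to a given entry $W_a$, in $O(b)$ steps;
- double all entries, in one step;
- as a last operation, write all entries on a tape, in $O(R\ell)$ steps.

This holds provided that $4R^RV\le2^\ell$, where $V\ge1$ bounds both the number of additions and the final sum of the entries.

*Proof.* We keep two registers $A$ and $P$, initially 0 and 1, such that

$$\frac AP=\varepsilon\sum_{a<R}\frac{W_a}{1-a\varepsilon}.$$

Doubling is $A:=2A$. To add $v$ to $W_a$, set

$$A:=A-a(\varepsilon A)+v(\varepsilon P),\qquad P:=P-a(\varepsilon P),$$

with the old values on the right. This takes $O(b)$ steps by lemma 6.1. By the hypothesis, $1-a\varepsilon\ge3/4$, $P\ge1-VR\varepsilon\ge3/4$, and $A\le\frac43\varepsilon V\le1/3$. So saturation never interferes.

For the last operation write $(a)_j=a(a-1)\cdots(a-j+1)$, with $(a)_0=1$, and define

$$F_j=\sum_a(a)_jW_a,\qquad X_j=\varepsilon\sum_a\frac{(a)_jW_a}{1-a\varepsilon}\qquad(0\le j\le R).$$

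Since $0\le(a)_j\le R^R$, we have $0\le F_j\le2^\ell/4$ and $0\le X_j\le1/3$. From $1-j\varepsilon=(1-a\varepsilon)+(a-j)\varepsilon$ we get

$$(1-j\varepsilon)X_j=\varepsilon\,(F_j+X_{j+1}).\tag{1}$$

Suppose that $A=PX_j$, as is the case for $j=0$. Compute $x=(1-j\varepsilon)A$. By (1), $x=P(F_j+X_{j+1})/2^\ell$, so lemma 6.1 yields $F_j$. Subtracting $F_jP/2^\ell$ from $x$ and doubling $\ell$ times gives $PX_{j+1}$. We thus obtain $F_0,\dots,F_{R-1}$ at $O(\ell)$ steps each.

Since $j!<2^\ell$, another $O(\ell)$ steps per index suffice to update $j!$ and compute

$$G_j=F_j/j!=\sum_a\binom ajW_a.$$

Now start with $Y=0$ and $U=1$. For $j=0,\dots,R-1$, set $Y:=\varepsilon Y+G_jU/2^\ell$ and then $U:=U-\varepsilon U$. Each iteration takes $O(\ell)$ steps, and $Y\le1/2$ throughout. By the binomial theorem, the final value is

$$Y=\varepsilon^R\sum_jG_j\,(1/\varepsilon-1)^j=\sum_aW_a\,\varepsilon^{R-a}.$$

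Its $R\ell$ binary digits consist of the entries $W_a$, in fields of $\ell$ bits. Lemma 6.1 with $P=1$ writes them in $O(R\ell)$ steps. ∎

### 7.2 Scattering

Reading the array costs $\ell$ steps per entry, which is wasteful when the entries are short. We let many short arrays share one long one.

**Definition 7.2** A *$(b,R)$-group* is a list of at most $R$ pairs $(a,v)$ of nonnegative integers, with *address* $a<R$ and *value* $v$. For each $a$, the sum $S[a]$ of the values with address $a$ must be less than $2^b$. To *scatter* a sequence of groups is to replace each group by its list $S[0],\dots,S[R-1]$, written in fields of $b$ bits. □

**Lemma 7.3** Let $2\le R\le2^b$, let $\ell$ be sufficiently large in terms of $b$ and $R$, and let $\eta=2^{-bR}$ be a further parameter. A fixed register machine scatters any sequence of $(b,R)$-groups in $O(bR)$ steps per group, plus $O(R\ell)$ steps.

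*Proof.* Treat the groups in batches of $g=\lfloor\ell/(2b)\rfloor\ge1$. Fill the last batch with empty groups, which accounts for the additional term.

Let $S_0,\dots,S_{g-1}$ be the lists to be computed for a batch. Start a new array. For each group, double the array $b$ times and then add the value of each pair at its address. At the end

$$W_a=\sum_{i<g}S_i[a]\,2^{b(g-1-i)}<2^{\ell/2}.$$

For large $\ell$, lemma 7.1 applies with $V=R\,2^{\ell/2}$. Since $\ell\le4bg$, we obtain all the numbers $S_i[a]$ in $O(bRg)$ steps.

They are arranged by address, and must be rearranged by group. For each $a$, from $R-1$ down to 0, compute

$$Y_a=2^{-b}\sum_iS_i[a]\,\eta^i$$

by Horner's rule in $O(bg)$ steps, and set $Y:=2^{-b}Y+Y_a$, where initially $Y=0$. The fields do not overlap, so all values stay below 1. The result is

$$Y=\sum_{i,a}S_i[a]\,2^{-b(Ri+a+1)}.$$

Its $bRg$ digits are the lists $S_0,\dots,S_{g-1}$ in order, and lemma 6.1 writes them in $O(bRg)$ steps. ∎

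## 8 Appendix: Table Lookup in Linear Time

In this appendix we prove theorem 3. Fix $k$ and $f$, and put

$$p=8^k,\qquad K=kp,\qquad H=2^K,\qquad w=(3k+1)2^k,\qquad \ell=\lceil\sqrt n\,\rceil.$$

Note that $K\ge8$, $w\le K$ and $w^2\le8K$.

A *key* is a word of $k$ bits. A *window* is a list of $p$ keys, and so has $K$ bits. A *page* is a list of $H$ windows. We extend $f$ to windows key by key.

We use lemma 7.3 in two sizes:

- a *small scatter* has $b=3k+1$ and $R=p$, with one group per window;
- a *large scatter* has $b=6K$ and $R=80H$, with one group per page.

For large $n$, either one costs $O(K)$ steps per window, plus $O_k(\ell)$ steps. The four parameters are $\varepsilon$, the two values of $\eta$, and the code of a string described below.

### 8.1 Types and Cells

The *type* of a window lists how many times each key occurs in it. We write a type in $w$ bits. Let $C_\tau$ be the set of windows of type $\tau$, so that $\sum_\tau|C_\tau|=H$. Define

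$$s_\tau=\lceil\log|C_\tau|\rceil+3,\qquad q_\tau=2^{\max\{s_\tau-6,\,0\}}.$$

Then $s_\tau\le K+3$, and

$$8|C_\tau|\le2^{s_\tau}<16|C_\tau|,\qquad 2^{s_\tau}\le64q_\tau,\qquad q_\tau-1<|C_\tau|/4.\tag{2}$$

We use the following result of [4]. Let $1\le s\le u$, let $\mu$ be a uniformly random odd integer below $2^u$, and let $h(y)=\lfloor(\mu y\bmod2^u)/2^{u-s}\rfloor$. Then any two distinct nonnegative integers below $2^u$ have the same image with probability at most $2^{1-s}$.

Take $u=K+3$ and $s=s_\tau$. Call $y\in C_\tau$ *good* if no other member of $C_\tau$ has the same image. By (2), each $y$ fails to be good with probability at most $1/4$. We can therefore fix a multiplier $\mu_\tau$, with hash function $h_\tau$, for which at least three quarters of $C_\tau$ is good.

The string coded by the fourth parameter contains $k$ and $\ell$ in unary, the table of $f$, and the following two objects.

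- The *directory* has a record of $O(K)$ bits for each word of $w$ bits, in lexicographic order. For a type $\tau$ it holds $s_\tau$, $q_\tau$ and $\mu_\tau$. The other records are blank.
- The *answer tables*, one for each type, are listed in the same order. The table of $\tau$ has $2^{s_\tau}$ entries of $K+1$ bits. For each good $y\in C_\tau$, entry $h_\tau(y)$ is the bit 1 followed by $f(y)$. The other entries are zero.

By (2), these two objects have $O(KH)$ bits together. The machine unpacks the string and prepares the unary lengths it needs in $O_k(\ell)$ steps.

Now consider a page $x=(x_0,\dots,x_{H-1})$ and a list $\Pi=(\pi_0,\dots,\pi_{H-1})$ of permutations of the $p$ positions in a window. Let $y_i$ be $x_i$ permuted by $\pi_i$. It has the same type as $x_i$.

Let $n_\tau$ be the number of windows of type $\tau$ in the page. Taken in order, these windows are cut into $\lceil n_\tau/q_\tau\rceil$ *segments* of $q_\tau$ windows, the last possibly shorter. Each segment receives $2^{s_\tau}$ cells of its own. Explicitly, if window $i$ has type $\tau$ and is preceded in the page by $\rho_i$ windows of that type, its *cell* is

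$$o_\tau+2^{s_\tau}\lfloor\rho_i/q_\tau\rfloor+h_\tau(y_i),\qquad\text{where}\quad o_\tau=\sum_{\tau'<\tau}2^{s_{\tau'}}\lceil n_{\tau'}/q_{\tau'}\rceil.\tag{3}$$

By (2), the number of cells is at most

$$\sum_\tau2^{s_\tau}(n_\tau/q_\tau+1)\le64H+16H=80H.$$

Say that window $i$ is *served* if $y_i$ is good and no other window of the page has the same cell.

**Lemma 8.1** For every sequence of pages there is one list $\Pi$ that, used on every page, serves at least half of all the windows.

*Proof.* Choose the $\pi_i$ independently and uniformly, and fix a page. Its types and segments do not depend on $\Pi$. The $y_i$ are independent, and each is uniform on its set $C_\tau$.

The probability that $y_i$ is not good is at most $1/4$. If it is good, then any other window $j$ with the same cell lies in the same segment and has $y_j=y_i$. By (2), the probability that such a $j$ exists is at most $(q_\tau-1)/|C_\tau|<1/4$.

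Thus every window of every page is served with probability at least $1/2$. The claim follows by linearity of expectation. ∎

### 8.2 One Round

**Lemma 8.2** For large $n$, given at most $n$ pages, the machine can compute $f$ on at least half of their windows, in $O(K)$ steps per window plus $O_k(\ell)$ steps. The results appear in the original order, with a blank for each remaining window.

*Proof.* Each stage below is applied to the whole sequence of pages before the next begins. Lists that are needed later are kept on separate tapes.

*Stage 1: choosing the permutations.* Apply lemma 7.1 with $b=KH$ and $R=2^{KH}$. For each page, add 1 at the address given by the page itself. This costs $O(KH)$ steps per page. The hypothesis $4R^Rn\le2^\ell$ holds for large $n$, since $R$ depends only on $k$. In $O_k(\ell)$ further steps we learn how many times each possible page occurs.

The number of windows served in a page depends only on that page and on $\Pi$. The machine goes through all lists $\Pi$ and all possible pages, and computes this number from the definition. Weighting by the counts, it finds the list $\Pi$ that serves the most windows in total. The number of lists and the number of possible pages depend only on $k$, so the search takes $O_k(\ell)$ steps. By lemma 8.1, the list found serves at least half of the windows.

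The machine writes down the permutations of $\Pi$ and their inverses. They take $O(KH)$ bits, so we can afford to read them once per page.

*Stage 2: types and permuted windows.* Make a small scatter with a pair $(z,1)$ for each occurrence of a key $z$ in a window. The first $2^k$ sums are the type of the window. Make another in which the $j$-th key $z$ of $x_i$ contributes the pair $(\pi_i(j),z)$. This gives the $y_i$. A large scatter with a pair $(\tau,1)$ for each window of type $\tau$ gives the numbers $n_\tau$ of every page.

*Stage 3: cells.* For each page, traverse the directory and attach to each type its offset $o_\tau$ and a counter set to zero. Cut the page into bundles of $2^w$ consecutive windows, and treat the bundles in order.

Within a bundle, sort the records (type, position in the bundle) stably by type. Binary radix sort does this on tapes in $w$ passes over records of $2w$ bits. The cost is $O(w^2)=O(K)$ steps per window.

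Then traverse the sorted records and the directory side by side. The record of window $i$ reads $\rho_i$ from the counter of its type and increments that counter. It produces a pair with address $i$, whose value holds the three numbers

$$o_\tau+2^{s_\tau}\lfloor\rho_i/q_\tau\rfloor,\qquad s_\tau,\qquad\mu_\tau$$

in $2K$ bits each. Since $q_\tau$ is a power of two, only additions and shifts are involved. The directory has $2^w$ records, so the traversal costs $O(K)$ steps per window of the bundle.

A large scatter puts these values in the order of the windows. One multiplication per window, by lemma 6.1, now gives $h_\tau(y_i)$ and hence the cell (3).

*Stage 4: requests.* Make a large scatter in which window $i$ contributes the value $H+i$, with its cell as address. All sums are below $2H^2$. A sum lies in $[H,2H)$ exactly when a single window has that cell, and it then identifies the window.

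*Stage 5: answers.* Scan the cells of each page in order, using the directory and the numbers $n_\tau$ to recognize the segments. Along the cells of a segment of type $\tau$, scan the answer table of $\tau$, and then rewind that table. Whenever a cell holds $H+i$ with $0\le i<H$ and the table entry is nonzero, produce a pair with address $i$ and that entry as value.

This costs $O(K)$ steps per cell, plus one traversal of the directory and the tables. The total is $O(KH)$ steps per page.

A nonzero entry belongs to a good window of type $\tau$, and no other window of that type has the same hash value. So a pair is produced exactly for each served window $i$, and its value is 1 followed by $f(y_i)$.

*Stage 6: return.* A large scatter puts these values in the order of the windows, leaving zero for those not served. Since $f$ acts key by key, $f(y_i)$ is $f(x_i)$ permuted by $\pi_i$. A small scatter with the inverse permutations recovers $f(x_i)$ for each served window.

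We have used a fixed number of scatters, and the remaining work is within the stated bound. ∎

### 8.3 Proof of Theorem 3

Pad the list of keys to a whole number of windows. A list of $\nu$ windows is treated as follows.

If $\nu\le2H$, look up every key directly in the table of $f$. This takes $O_k(1)$ steps.

Otherwise, pad the list to a whole number of pages and apply lemma 8.2. At most $(\nu+H)/2\le3\nu/4$ windows remain unanswered. Push the list of results on a stack and treat the unanswered windows recursively. Then pop the list, fill its blanks in order, and discard the padding. This bookkeeping takes $O(K\nu)$ steps.

There are $O(\log n)$ levels of recursion, and the lengths of their lists add up to at most $4\lceil n/p\rceil$. The total number of steps is therefore

$$O\big(K\lceil n/p\rceil\big)+O_k(\ell\log n)=O(kn)+O_k(\sqrt n\,\log n).$$

For $n$ sufficiently large in terms of $k$, the second term is at most $kn$. The machine is the same for all $k$, $f$ and $n$, which enter only through the four parameters. ∎
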